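# Existence of Robust Synergistic Hybrid Feedback: An Exact Condition on the Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust synergistic controller carries one Lyapunov function for each value of an unknown parameter, and it resets its state when all of them can be lowered by a prescribed amount. We determine when such a controller exists, assuming that the state is measured and that the parameter is constant and lies in a known compact set. Call a parameterization *tame* if the sets of parameters consistent with finitely many exact measurements cannot be split indefinitely into disjoint pairs. Analytic dependence on the parameter is tame. In the tame case, a controller exists if and only if each plant can be steered to its target and a local controller exists. Stabilizable linearizations at a common equilibrium suffice for the latter. Conversely, every locally Lipschitz parameterization that is not tame occurs in a three-dimensional plant that meets these conditions and that no hybrid controller regulates. A rectifier neuron on a nontrivial convex parameter set is not tame, yet it creates no global obstruction when each plant on $\mathbb R^n$ has a locally Lipschitz global stabilizer. The results are applied to obstacle avoidance under unmatched uncertainty.

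## I. Introduction

### A. Background and Motivation

We study the global asymptotic stabilization of plants

$$\dot x=f(x,u,\theta),\tag{1}$$

where $x$ is the measured state, $u$ is the input, and $\theta$ is an unknown constant in a known compact set $\Omega$. Two difficulties meet in this problem. Topological obstructions may rule out continuous feedback even when $\theta$ is known, and the right control action may depend on $\theta$. Casau, Sanfelice and Silvestre [1] introduced robust synergistic hybrid feedback to treat both. They constructed it for matched, linearly parameterized uncertainty, starting from a given nominal synergistic controller.

This raises the question of how far the method reaches. If every plant in the family can be stabilized, can the family be stabilized? To see what may go wrong, consider

$$\dot s=1+ru_2,\qquad \dot p=e^{-s}u_1,\qquad \dot r=\max\{0,|p-\theta|-e^{-s}\},$$

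with $|u_1|\le1$, $u_2\in\mathbb R$, $\theta\in[-1,1]$, and zero initial state. A controller that knows $\theta$ pushes $p$ away from it. Then $r$ becomes positive, and $u_2$ gains full authority over $s$.

Now take a controller that does not know $\theta$, and run it with $r\equiv0$. Then $s=t$, and $p$ has a limit $p_\infty\in[-1,1]$ with $|p(t)-p_\infty|\le e^{-t}$. For $\theta=p_\infty$, this unbounded motion is a true solution. Thus one scalar parameter inside a dead zone can defeat adaptation. We identify exactly the parameterizations for which such a failure can occur.

### B. Literature Review

Synergistic feedback overcomes topological obstructions by hysteresis between Lyapunov functions [2]. Controller variables that change during flows appear in [3] and, in general form, in [1]. Unknown control directions are treated in [4], with practical stability. For a known plant, asymptotic controllability implies stabilizability by discontinuous feedback [5] and by robust hybrid feedback [6].

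Three results on uncertain plants are closest to ours. Sontag [7] gave conditions for the regulation of analytic systems by abstract regulators, using identification followed by steering. Karafyllis, Kontorinaki and Krstic [8] regulate linearly parameterized plants without persistency of excitation, given a smooth family of stabilizers. Ho, Le, Doyle and Yue [9] allow nonlinear parameterizations in discrete time, given controllers that tolerate a fixed parameter error. We assume neither a family of stabilizers nor such a tolerance. Acting on a model consistent with the data, as in [8], [9], and cycling through candidate controllers [10], [11] are established ideas that we reuse.

Other designs for nonlinear parameterizations are surveyed in [12]. Compact families of stabilizable discrete-time linear systems are treated in [13]. The limits of feedback in [14], [15] concern growth rates in discrete time, whereas our condition involves no growth rate.

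Our condition is related to learning with equivalence queries [16], [17] and to the infinite Littlestone trees of [18]. It is strictly stronger than the absence of such a tree (Remark 3).

### C. Contributions

The following results are proved under the standing assumptions of Section III.

1. A robust synergistic controller exists if and only if each plant can be steered to its target, a local controller exists, and causal strategies can bring all the plants into a fixed bounded set (Theorem 1).
2. The last condition follows from the first when the parameterization is tame (Theorem 2). This covers analytic dependence on $\theta$, with no matching, growth or excitation condition.
3. Among locally Lipschitz parameterizations, tameness is also necessary for this to hold for every plant, even if arbitrary hybrid controllers are allowed (Theorem 3 and Corollary 1).
4. For a rectifier neuron or a dead zone, with $\Omega$ convex and locally Lipschitz data on $\mathbb R^n$, the failure cannot occur if each plant has a locally Lipschitz global stabilizer (Theorem 4). Hence a topological obstruction and an uncertainty that can each be overcome may be insurmountable together.

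These are existence results, and we do not bound the complexity of the controller.

Sections II and III fix the setting. Section IV reduces causal strategies to finite programs, and Section V turns programs into synergistic feedback. Section VI characterizes the admissible parameterizations. Section VII treats continuously stabilizable plants, Section VIII treats obstacle avoidance, and Section IX concludes.

## II. Notation & Preliminaries

Interiors and neighborhoods are relative to the state space in question, and $|\xi|_{\mathcal A}$ is the distance from $\xi$ to $\mathcal A$. A piecewise constant input has finitely many pieces. A piecewise continuous input has finitely many pieces, each continuous on a closed interval.

We use the notions of solution and stability in [19] for hybrid systems

$$\dot\xi\in F(\xi)\quad \xi\in C,\qquad\qquad \xi^+\in G(\xi)\quad\xi\in D.$$

A set-valued map is called *regular* if it is outer semicontinuous and locally bounded, with nonempty values. The *hybrid basic conditions* hold if $C$ and $D$ are closed, $F$ is regular and convex-valued on $C$, and $G$ is regular on $D$.

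We need the following converse theorem ([20]; see also [19, Cor. 7.32]). Suppose that the hybrid basic conditions hold, a compact set $\mathcal A$ is stable, all solutions are bounded, and all complete solutions converge to $\mathcal A$. Then there are a smooth function $W$ on the ambient Euclidean space and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that

$$\begin{aligned}
&\alpha_1(|\xi|_{\mathcal A})\le W(\xi)\le\alpha_2(|\xi|_{\mathcal A}),\\
&\langle\nabla W(\xi),v\rangle\le-W(\xi)&&\forall \xi\in C,\ v\in F(\xi),\\
&W(g)\le W(\xi)/e&&\forall \xi\in D,\ g\in G(\xi).
\end{aligned}\tag{2}$$

## III. Problem Setup

The following assumption is in force throughout.

**Assumption 1.**

- (S1) $\mathcal X\subset\mathbb R^n$ is a smooth embedded submanifold without boundary and is closed as a subset. The input set $\mathcal U\subset\mathbb R^m$ is closed, and $\Omega\subset\mathbb R^\ell$ is compact. All three are nonempty.
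- (S2) $f:\mathcal X\times\mathcal U\times\Omega\to\mathbb R^n$ is continuous, tangent to $\mathcal X$, and locally Lipschitz in $x$, uniformly over compact sets of $(u,\theta)$.
- (S3) The targets $\mathcal T_\theta\subset\mathcal X$ are nonempty, and $\mathcal T:=\{(x,\theta):x\in\mathcal T_\theta\}$ is compact.

Following [1], a controller has a state $x_c$ in a closed subset $\mathcal X_c$ of a Euclidean space. It is specified by data $(\kappa,\{V_\theta\},D_c,F_c,G_c)$ and a continuous function $\delta>0$. Its switching function is

$$\mu(x,x_c):=\min_{\theta\in\Omega}\Big(V_\theta(x,x_c)-\min_{g\in D_c(x,x_c)}V_\theta(x,g)\Big),$$

and the closed-loop system on $\mathcal X\times\mathcal X_c$ is

$$\begin{aligned}
\dot x&=f(x,\kappa(x,x_c),\theta),&\dot x_c&\in F_c(x,x_c)&&\text{on }C_\Omega:=\{\mu\le\delta\},\\
x^+&=x,&x_c^+&\in G_c(x,x_c)&&\text{on }D_\Omega:=\{\mu\ge\delta\}.
\end{aligned}\tag{3}$$

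**Definition 1.** The controller is *robust synergistic* if the following hold.

- (C1) $\kappa:\mathcal X\times\mathcal X_c\to\mathcal U$ is continuous. The maps $F_c$ and $G_c$ are regular, $F_c$ is convex-valued, and $D_c$ is continuous with nonempty compact values. Both $G_c$ and $D_c$ take values in $\mathcal X_c$.
- (C2) $(x,x_c,\theta)\mapsto V_\theta(x,x_c)$ is the restriction of a nonnegative $C^1$ function and has compact sublevel sets. The zero set $\mathcal A_\theta$ of $V_\theta$ projects onto $\mathcal T_\theta$.
- (C3) For each $\theta$, the derivative of $V_\theta$ along the flow map of (3) is at most $-V_\theta$ on $C_\Omega$. On $D_\Omega$, $V_\theta(x,x_c)-V_\theta(x,g)\ge\mu(x,x_c)$ for all $g\in G_c(x,x_c)$.
- (C4) For each $\theta$, every maximal solution of (3) is complete.

This is a strict form of [1, Def. 3], in which $V_\theta$ decreases on the whole flow set. It implies that solutions jump finitely many times and that $\mathcal A_\theta$ is globally asymptotically stable. The hybrid basic conditions hold, so the robustness results of [19, Ch. 7] apply.

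Three conditions will decide existence.

**(G) Global steerability.** For each $\theta$, each $x\in\mathcal X$ and each neighborhood of $\mathcal T_\theta$, some piecewise constant input steers plant $\theta$ from $x$ into that neighborhood.

**(L) Local solvability.** There exist

- a closed subset $\mathcal X_0$ of a Euclidean space,
- a continuous $\kappa_0:\mathcal X\times\mathcal X_0\to\mathcal U$ and a regular convex-valued map $F_0$,
- a compact set $N\subset\mathcal X\times\mathcal X_0$ and a compact set $\mathcal A_0\subset\operatorname{int}N\times\Omega$ that projects onto $\mathcal T$,

such that the system

$$\dot x=f(x,\kappa_0(x,\eta),\theta),\quad\dot\eta\in F_0(x,\eta),\quad\dot\theta=0,\qquad (x,\eta,\theta)\in N\times\Omega\tag{4}$$

has a nontrivial solution from each point of $\operatorname{int}N\times\Omega$, the set $\mathcal A_0$ is stable, and every complete solution converges to $\mathcal A_0$.

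A *causal strategy* acts in steps. At each step it uses the exact record of the past to choose, deterministically, an input value and a holding time $\tau\ge0$. Neither its regularity nor its memory is restricted.

**(B) Return to a bounded set.** There is a bounded open set $O\subset\mathcal X$ such that, from each $x\in\mathcal X$, some causal strategy brings every plant into $O$ after finitely many steps.

Condition (B) is trivial when $\mathcal X$ is compact. Condition (L) will be shown to follow from a requirement on the individual plants.

**(E) Stabilizable equilibrium.** For all $\theta$, $\mathcal T_\theta=\{x^*\}$ and $f(x^*,0,\theta)=0$, and $\mathcal U$ contains a neighborhood of $0\in\mathbb R^m$. Near $(x^*,0)$, the derivative of $f$ in $(x,u)$ exists and is continuous in $(x,u,\theta)$. For each $\theta$, the linearization at $(x^*,0)$ is stabilizable.

## IV. From Causal Strategies to Finite Programs

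Fix a bounded open set $O\subset\mathcal X$. Let $\Phi^u_\tau(x,\theta):=(x_\theta(\tau),\theta)$, where $x_\theta$ solves (1) from $x$ with the constant input $u$. This map is continuous on an open subset of $\mathcal X\times\Omega$.

A *program* is a finite rooted tree. Each node $q$ that is not a leaf carries $u_q\in\mathcal U$ and $\tau_q\ge0$, and its children $q'$ carry closed sets $E_{q'}$ that cover $\mathcal X$. An *execution* starts at the root. At $q$ it applies $u_q$ for time $\tau_q$ and then moves to any child with $x\in E_{q'}$.

Let $\operatorname{Sol}(\Pi)$ be the set of pairs $(x,\theta)$ from which every execution of $\Pi$ reaches a leaf, without finite escape, and ends in $O$. A compact set $P\subset\mathcal X\times\Omega$ is *solvable* if $P\subset\operatorname{Sol}(\Pi)$ for some $\Pi$. By induction along the tree, the executions from such a $P$ stay in a compact set.

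Below, $S$ always denotes a compact subset of $\Omega$. If $\{x\}\times S$ is unsolvable, then $S\neq\emptyset$, $x\notin O$, and every compact superset is unsolvable.

**Lemma 1.** (a) $\operatorname{Sol}(\Pi)$ is open.

(b) If $P$ is unsolvable and $\Phi^u_\tau$ is defined on $P$, then $\Phi^u_\tau(P)\cap(\{x\}\times\Omega)$ is unsolvable for some $x$.

*Proof.* For a single leaf, $\operatorname{Sol}(\Pi)=O\times\Omega$. If the root $q$ has children $q'$ with subtrees $\Pi_{q'}$, then

$$\operatorname{Sol}(\Pi)=(\Phi^{u_q}_{\tau_q})^{-1}\Big(\bigcap_{q'}\big[\operatorname{Sol}(\Pi_{q'})\cup((\mathcal X\setminus E_{q'})\times\Omega)\big]\Big).$$

Part (a) follows by induction.

For (b), put $P':=\Phi^u_\tau(P)$ and suppose that its fiber over each $x$ is solved by a program $\Pi_x$. By (a) and compactness, $x$ has a closed neighborhood $E_x$ with $P'\cap(E_x\times\Omega)\subset\operatorname{Sol}(\Pi_x)$. The interiors of finitely many $E_x$ cover the projection of $P'$ onto $\mathcal X$. Attach the corresponding $\Pi_x$ to a root labeled $(u,\tau)$, and add a leaf for the complement of these interiors. This program solves $P$, a contradiction. ∎

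The next lemma shows that observing the whole trajectory does not help.

**Lemma 2.** Let $\{x\}\times S$ be unsolvable, and let $\Phi^u_\tau$ be defined on it. Then there is $\theta^*\in S$ such that $\{x_{\theta^*}(\tau)\}\times S^*$ is unsolvable, where

$$S^*:=\{\theta\in S:x_\theta=x_{\theta^*}\text{ on }[0,\tau]\}.$$

*Proof.* Apply Lemma 1(b) $2^k$ times with step $2^{-k}\tau$. This gives an unsolvable set $\{x_k\}\times S_k$ with $S_k\subset S$. The solutions $x_\theta$, $\theta\in S_k$, agree at all multiples of $2^{-k}\tau$ and end at $x_k$. Choose $\theta_k\in S_k$ and pass to a subsequence with $\theta_k\to\theta^*$. Then $x_k\to x_{\theta^*}(\tau)$.

If $\theta'$ is a cluster point of a sequence $\theta_k'\in S_k$, then $x_{\theta'}$ and $x_{\theta^*}$ agree at all dyadic fractions of $\tau$, so $\theta'\in S^*$. Hence every open set containing $\{x_{\theta^*}(\tau)\}\times S^*$ contains some $\{x_k\}\times S_k$. Lemma 1(a) completes the proof. ∎

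**Proposition 1.** Condition (B) holds with the set $O$ if and only if each $\{x\}\times\Omega$ is solvable. In that case, every compact subset of $\mathcal X\times\Omega$ is solvable.

*Proof.* A program defines a causal strategy. Conversely, suppose that a strategy succeeds from $x$ although $\{x\}\times\Omega$ is unsolvable. Apply Lemma 2 at each of its steps. We obtain nonempty compact sets $S_1\supset S_2\supset\cdots$ such that the plants in $S_k$ share one record during the first $k$ steps and are then outside $O$. They therefore receive the same next input, and their solutions exist during that step because the strategy succeeds. A parameter in $\bigcap_kS_k$ is never brought into $O$, a contradiction. The last assertion is Lemma 1(b) with $\tau=0$. ∎

We will also need to compare the family with a single predicted vector field.

**Lemma 3.** Let $f^0:\mathcal X\times\mathcal U\to\mathbb R^n$ be locally Lipschitz in $x$, and let $x^0:[0,T]\to\mathcal X$ solve $\dot x=f^0(x,u)$ for a piecewise constant input. If $\{x^0(0)\}\times S$ is unsolvable, then one of the following holds.

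(a) $x^0(T)\notin O$, and $x^0$ is the response of some plant $\theta\in S$ to that input.

(b) There are $\xi,x'\in\mathcal X$, $u\in\mathcal U$ and $y\ne f^0(\xi,u)$ such that $\{x'\}\times\{\theta\in S:f(\xi,u,\theta)=y\}$ is unsolvable.

*Proof.* Divide $[0,T]$ into intervals on which the input is constant. Make them so short that the corresponding maps $\Phi^u_\tau$ are defined on $x^0([0,T])\times\Omega$. Apply Lemma 2 on successive intervals for as long as the solution $x_{\theta^*}$ that it provides equals $x^0$. If this continues until $T$, then (a) holds.

Otherwise, on some interval $x_{\theta^*}$ starts on $x^0$ and departs from it. By uniqueness, it passes through a point $\xi$ with a velocity $y\neq f^0(\xi,u)$. Every $\theta\in S^*$ satisfies $f(\xi,u,\theta)=y$, which gives (b). ∎

## V. Existence of Robust Synergistic Hybrid Feedback

### A. Controller Design

Assume (G), (L) and (B). The controller returns the state to $\overline O$, tries one of finitely many guesses about $\theta$, and hands over to the local controller.

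*Return programs.* Let $K_1:=\overline O$. Given a compact set $K_k$, choose a program $\Pi_k$ that solves $K_k\times\Omega$. Then choose a compact set $K_{k+1}$ whose interior contains all executions of $\Pi_k$ from $K_k\times\Omega$ and all $x\in\mathcal X$ with $|x|\le k$. Give each node $q$ of $\Pi_k$ the *guard* $\Gamma_q:=K_{k+1}$.

*Handover programs.* Since $\mathcal A_0$ is stable, it has an open neighborhood $\mathcal Q\subset\operatorname{int}N\times\Omega$ from which solutions of (4) stay in $\operatorname{int}N\times\Omega$. For $\hat\theta\in\Omega$, the set of $x$ such that $(x,\eta,\hat\theta)\in\mathcal Q$ for some $\eta$ is a neighborhood of $\mathcal T_{\hat\theta}$. By (G), each $x\in K_1$ therefore has a piecewise constant input and an $\eta$ such that the endpoint $x'$ of plant $\hat\theta$ satisfies $(x',\eta,\hat\theta)\in\mathcal Q$. The same input and the same $\eta$ work for all pairs near $(x,\hat\theta)$.

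Cover $K_1$ by finitely many of the resulting neighborhoods of $x$, and intersect the corresponding neighborhoods of $\hat\theta$. As in Lemma 1(b), a root with $\tau=0$ selects among the inputs. By compactness of $\Omega$, we obtain compact sets $\Omega_i$, $i\in\mathbb Z_M$, that cover $\Omega$, and programs $\Lambda_i$ whose leaves are labeled by points of $\mathcal X_0$. Every execution of $\Lambda_i$ from $K_1\times\Omega_i$ ends at a leaf whose label $\eta$ satisfies $(x,\eta,\theta)\in\mathcal Q$. Give all nodes of the $\Lambda_i$ a compact guard whose interior contains these executions.

*Flows.* The controller state consists of a counter $i\in\mathbb Z_M$, constant during flows, and one of the following.

- In *local mode*, it includes $\eta\in\mathcal X_0$, and $u=\kappa_0(x,\eta)$, $\dot\eta\in F_0(x,\eta)$. The flow set is $N$, and the jump set is the complement of $\operatorname{int}N$.
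- At a *node* $q$, it includes a timer $\tau\in[0,\tau_q]$, and $u=u_q$, $\dot\tau=1$. The flow set is $\{x\in\Gamma_q\}$, and the jump set is $\{x\notin\operatorname{int}\Gamma_q\}\cup\{\tau=\tau_q\}$. For leaves, $\tau_q=0$ and $u_q$ is arbitrary.

*Jumps.* A node is always entered with $\tau=0$. The possible transitions are:

- (J1) from a node that is not a leaf to any child $q'$ with $x\in E_{q'}$;
- (J2) from a leaf of $\Pi_k$ to the root of $\Lambda_i$ if $x\in K_1$, and to the root of $\Pi_{k+1}$ if $x\notin O$;
- (J3) from a leaf of a handover program to local mode, with $\eta$ equal to its label;
- (J4) from local mode to the root of $\Pi_1$, with $i^+=i+1$.

Place these countably many intervals and copies of $\mathcal X_0$ in parallel hyperplanes at distinct integer heights. Their union $\mathcal Y$ is a closed subset of a Euclidean space, and each piece is open and closed in $\mathcal Y$. Write $y\in\mathcal Y$ for the controller state, and $C$, $D$, $G$ for the flow set, the jump set and the controller's jump map.

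### B. Global Asymptotic Stability

Append $\theta\in\Omega$ to the closed loop as a constant state. Let $\mathcal A$ be the compact set of states in local mode with $(x,\eta,\theta)\in\mathcal A_0$.

**Lemma 4.** Under (G), (L) and (B), this system satisfies the hybrid basic conditions, its maximal solutions are complete, and $\mathcal A$ is globally asymptotically stable.

*Proof.* The sets $C$ and $D$ are closed and cover $\mathcal X\times\mathcal Y$. On each piece of $\mathcal Y$, the map $G$ has finitely many possible values, each enabled on a closed set. The basic conditions follow. Solutions that start near $\mathcal A$ stay in $\operatorname{int}N$ and solve (4), so $\mathcal A$ is stable.

We claim that a solution starting at a node has a bounded number of jumps and a bounded flow time before it reaches local mode. Each program is finite, so it suffices to bound the indices of the return programs visited. Choose $k^*$ larger than the initial index and such that $K_{k^*}$ contains the initial $x$. For $k<k^*$, all motion within $\Pi_k$ takes place in $K_{k+1}\subset K_{k^*}$. If $\Pi_{k^*}$ is reached, it is therefore entered at its root with $x\in K_{k^*}$. Its guard then never becomes active, so the solution follows an execution and ends in $O$. By (J2), $\Pi_{k^*+1}$ is not entered. This proves the claim.

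Suppose that a jump (J4) sets the counter to an $i$ with $\theta\in\Omega_i$. The solution next enters $\Lambda_i$ at its root with $x\in K_1$, follows an execution, and arrives in $\mathcal Q$. It never jumps again. Thus there are at most $M$ jumps (J4), and finitely many jumps in total.

Each flow takes place in a compact set, so solutions are bounded. Every state outside $D$ admits a flow, so maximal solutions are complete. They eventually solve (4), and hence converge to $\mathcal A$. ∎

### C. Necessary and Sufficient Conditions

**Theorem 1.** A robust synergistic controller exists if and only if (G), (L) and (B) hold. It can then be chosen with $\delta\equiv1$.

*Proof. Sufficiency.* We express the switching logic above as a synergy gap. Lemma 4 and (2) give a smooth function $W_\theta(x,y)$. The closed set $D\times\Omega$ is disjoint from the compact set $\mathcal A$. After scaling, we may therefore assume that $W\ge4$ on $D\times\Omega$. Every jump then lowers every $W_\theta$ by more than $2$.

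Let $R(y)$ be the finite set of all possible values of $G$ on the piece containing $y$. With $d_C$ and $d_D$ the distances from $(x,y)$ to $C$ and $D$, define the continuous functions

$$m(x,y):=\min_{\theta\in\Omega}\Big(W_\theta(x,y)-\min_{g\in R(y)}W_\theta(x,g)\Big),\qquad \psi:=1+\frac{d_C-d_D}{1+d_C+d_D}.$$

Then $C=\{\psi\le1\}$, $D=\{\psi\ge1\}$, and $\psi<2\le m$ on $D$.

Add a state $\zeta\in\mathbb R$ with $\dot\zeta=-\zeta$. For $x_c=(y,\zeta)$, set

$$V_\theta:=W_\theta+\zeta^2,\qquad G_c:=G\times\{0\},\qquad D_c:=R(y)\times\Big\{\sqrt{\zeta^2+\max\{0,m-\psi\}}\Big\}.$$

The map $D_c$ is continuous because $R$ is locally constant. Substitution gives

$$\mu=m-\max\{0,m-\psi\}=\min\{m,\psi\}.$$

Thus $\mu=\psi$ on $D$ and $\mu<1$ outside $D$. For $\delta\equiv1$, it follows that $C_\Omega=C\times\mathbb R$ and $D_\Omega=D\times\mathbb R$. Jumps lower $V_\theta$ by more than $2>\mu$. The remaining requirements of Definition 1 follow from (2) and Lemma 4.

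*Necessity.* Maximal solutions of (3) have finitely many jumps and converge to $\mathcal A_\theta$. Approximating their inputs by piecewise constant ones gives (G).

The function $\mu$ is continuous and is nonpositive on the compact set $\bigcup_\theta\mathcal A_\theta$. This set therefore has a compact neighborhood $N$ on which $\mu<\delta$. The data $\kappa$ and $F_c$ give (L).

For (B), let $O$ be a bounded open set containing all targets, and suppose that some $\{x\}\times\Omega$ is unsolvable. Minimize

$$v(x,x_c,S):=\max_{\theta\in S}V_\theta(x,x_c)$$

over the triples for which $\{x\}\times S$ is unsolvable. The nonempty compact subsets of $\Omega$ form a compact space in the Hausdorff metric. The admissible triples form a closed set by Lemma 1(a), and $v$ is continuous with compact sublevel sets. So there is a minimizer $(x,x_c,S)$, with value $v^*$. We have $v^*>0$ because $x\notin O$. Also $(x,x_c)\notin D_\Omega$, because a jump would lower every $V_\theta$ by at least $\delta(x,x_c)$.

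By (C4), for any one fixed parameter a solution flows from $(x,x_c)$. Let $x_c(\cdot)$ be its controller component. Since $F_c$ is regular and convex-valued, $(x_c(\tau)-x_c)/\tau$ converges to an element of $F_c(x,x_c)$ along some sequence $\tau\to0$. Apply the constant input $u=\kappa(x,x_c)$ to all plants. By (C3), along this sequence and uniformly in $\theta\in S$,

$$V_\theta(x_\theta(\tau),x_c(\tau))\le(1-\tau)v^*+o(\tau).$$

For small $\tau$, Lemma 1(b) now gives an admissible triple with value less than $v^*$. This contradiction and Proposition 1 prove (B). ∎

## VI. Tame and Wild Parameterizations

### A. Uncertainty Models

A *model* is a function $w:Z\times\Omega\to\mathbb R$ that is continuous in $\theta$, where $Z$ is any set. It is a *Lipschitz model* if $Z$ is a Euclidean space and $w$ is locally Lipschitz in $z$, uniformly in $\theta$. The plant (1) is *built on* $w$ if its components have the form

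$$f_i(x,u,\theta)=a_i(x,u)+b_i(x,u)\,w(h_i(x,u),\theta).\tag{5}$$

Linear parameterizations correspond to $w(z,\theta)=z^\top\theta$. Every plant is built on the model $w((i,x,u),\theta):=f_i(x,u,\theta)$.

A *consistency set* is a subset of $\Omega$ defined by finitely many equations $w(z,\theta)=y$. This includes $\Omega$ itself.

**Definition 2.** A model is *wild* if there are nonempty consistency sets $S_\sigma$, indexed by the finite binary words, such that $S_{\sigma0}$ and $S_{\sigma1}$ are disjoint subsets of $S_\sigma$. Otherwise it is *tame*.

**Proposition 2.** (a) A model is tame if all the functions $w(z,\cdot)$ extend real-analytically to one open set containing $\Omega$. It is also tame if $\Omega$ is countable.

(b) The dead zone of unknown width, $w(z,\theta)=\operatorname{sign}(z)\max\{0,|z|-\theta\}$ with $\Omega=[0,1]$, is tame.

(c) Let $\varphi$ be the rectifier $\max\{0,s\}$ or the dead zone $\operatorname{sign}(s)\max\{0,|s|-1\}$. If $\Omega$ is convex and not a point, then the following model is wild:

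$$w((z_0,z),\theta)=\varphi(z_0+z^\top\theta).\tag{6}$$

*Proof.* In Definition 2, each infinite branch has a nonempty intersection. Hence each $S_\sigma$ is uncountable, which settles the countable case. The sets along a branch also decrease strictly. In the analytic case, cover $\Omega$ by finitely many closed cubes inside the given open set. The ring of germs of real-analytic functions along a closed cube is Noetherian [21]. Every decreasing sequence of consistency sets is therefore eventually constant, and (a) follows.

In (b), every consistency set with more than one point is an interval $[c,1]$, and no two of these are disjoint.

In (c), every set $\{\theta\in\Omega:\alpha\le c^\top\theta\le\beta\}$ with $\alpha<\beta$ is a consistency set. Choose $c^\top\theta$ nonconstant on $\Omega$ and apply the middle-third construction to its range. ∎

**Remark 1.** Part (a) includes neural networks of any fixed size with analytic activations and all weights unknown. Smoothness alone is not enough, since the proof of (c) applies to any $C^\infty$ function $\varphi$ with zero set $[-1,1]$.

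### B. Sufficiency of Tameness

Call a class $\mathcal E$ of nonempty consistency sets *evasive* if, for each $S\in\mathcal E$ and $\theta\in S$, some member of $\mathcal E$ is contained in $S\setminus\{\theta\}$.

**Lemma 5.** If a nonempty evasive class exists, then the model is wild.

*Proof.* The union $\mathcal E^*$ of all evasive classes is evasive. It suffices to show that each of its members contains two disjoint members. Suppose that $S\in\mathcal E^*$ does not.

Let $S_1,S_2\in\mathcal E^*$ be subsets of $S$. The class

$$\{S'\cap S_2:S'\in\mathcal E^*,\ S'\subset S_1\}$$

consists of nonempty consistency sets, and it is evasive because $\mathcal E^*$ is. Hence $S_1\cap S_2\in\mathcal E^*$. The members of $\mathcal E^*$ inside $S$ thus have the finite intersection property. By compactness they share a point, which contradicts evasiveness. ∎

**Theorem 2.** For a plant built on a tame model, (G) implies (B). Consequently, such a plant has a robust synergistic controller if and only if (G) and (L) hold.

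*Proof.* Let $O$ be a bounded open set containing all targets. Let $\mathcal E$ be the class of consistency sets $S$ such that $\{x\}\times S$ is unsolvable for some $x$.

Take such $S$ and $x$, and let $\hat\theta\in S$. By (G), a piecewise constant input steers plant $\hat\theta$ from $x$ into $O$. Apply Lemma 3 with $f^0=f(\cdot,\cdot,\hat\theta)$. Alternative (a) is false, so (b) holds. The set $\{\theta\in S:f(\xi,u,\theta)=y\}$ is a consistency set by (5). It belongs to $\mathcal E$ and does not contain $\hat\theta$.

Thus $\mathcal E$ is evasive, and it is empty by Lemma 5. In particular, $\Omega\notin\mathcal E$. Proposition 1 and Theorem 1 complete the proof. ∎

### C. The Local Controller

A robust synergistic controller does not jump near $\mathcal A_\theta$, so (L) must be achieved by flows alone. We use a version without jumps of the monitored search in [10]. A clock runs through finitely many gains and slows down while the current gain performs well.

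**Proposition 3.** Condition (E) implies (L).

*Proof.* Work in a chart with $x^*=0$. Quadratic Lyapunov functions and compactness of $\Omega$ give gains $H_1,\dots,H_M$ and constants $c\ge1$ and $\lambda,\rho>0$ with the following property. For each $\theta$, there is an index $i$ such that

$$|x(t)|\le ce^{-\lambda t}|x(0)|\tag{7}$$

along solutions of $\dot x=f(x,H_ix,\theta)$ that stay in $\{|x|\le\rho\}$.

Let $\tau$ range over the circle $\mathbb R/2M\mathbb Z$. Put $J_i:=[2i-1,2i]$ and $J:=\bigcup_iJ_i$. Choose a continuous gain $H(\tau)$ equal to $H_i$ on $J_i$. After reducing $\rho$, we have $H(\tau)x\in\mathcal U$ and $|f(x,H(\tau)x,\theta)|\le L|x|$ for $|x|\le2\rho$ and some $L$. Choose a continuous $b\ge0$ that vanishes on $J$ and has integral $2ce^{\lambda+L}$ over each complementary arc.

With $\eta=(\tau,r)$, $r\ge0$, and $\varepsilon\in(0,1)$, define

$$u=H(\tau)x,\qquad\dot r=-\lambda r+b(\tau)|x|,\qquad
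\dot\tau\in\begin{cases}\{\varepsilon\}&\tau\in\operatorname{int}J\text{ and }|x|<r,\\ \{1\}&\tau\notin J\text{ or }|x|>r,\\ [\varepsilon,1]&\text{otherwise.}\end{cases}$$

Put $\nu:=\max\{|x|,r\}$ and $N:=\{\nu\le\rho\}$. Extend the controller to $\mathcal X$ by multiplying $x$ by a cutoff that equals one for $|x|\le\rho$ and vanishes for $|x|\ge2\rho$. The flow map is regular and convex-valued, and it preserves $r\ge0$. Hence solutions exist from $\operatorname{int}N$.

Consider a solution in $N$. At almost every time with $\dot\tau<1$, we have $\nu=r$ and $\dot\nu=-\lambda\nu$. At almost every other time, $\dot\nu\le L'\nu$, where $L':=\max\{L,\max b\}$. These other times have total length at most $2M$ in one turn of the clock. So $\nu$ grows by at most $e^{2ML'}$ within a turn, independently of $\varepsilon$.

Let $i$ satisfy (7) for the true parameter. The arc preceding $J_i$ is crossed in unit time, so the choice of $b$ gives $r\ge2c|x|$ on entering $J_i$. Either $\nu=0$ from then on, or (7) gives $|x|\le r/2<r$ throughout $J_i$. In the latter case, crossing $J_i$ takes time $1/\varepsilon$.

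A full turn starting at $\tau=0$ therefore multiplies $\nu$ by at most $e^{2ML'-\lambda/\varepsilon}$. This is at most $1/2$ for small $\varepsilon$. Each turn lasts at most $2M/\varepsilon$, so (L) holds with $\mathcal A_0=\{\nu=0\}\times\Omega$. ∎

### D. Necessity of Tameness

In this subsection, a *hybrid controller* may have arbitrary flow and jump sets and maps, independent of $\theta$. We require only that its output $\kappa(x,x_c)\in\mathcal U$ be Borel and locally bounded.

**Theorem 3.** Let $w$ be a wild Lipschitz model. There is a control-affine plant built on $w$, with smooth $a_i,b_i,h_i$, with $\mathcal X=\mathbb R^3$ and $\mathcal U=[-1,1]\times\mathbb R$, that has the following properties.

(a) It satisfies (G) and (E) with $x^*=0$. In particular, each individual plant has a synergistic controller.

(b) For every hybrid controller or causal strategy and every $s_0\ge2$, there is $\theta\in\Omega$ for which a maximal solution from $x=(s_0,0,0)$ has first coordinate $s_0+t$ throughout its domain. The initial controller state may be any state from which solutions exist.

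*Proof. Construction.* For $j\ge1$ and $k\in\mathbb Z$, call $I=[k8^{-j},(k+1)8^{-j})$ a *cell of generation* $j$. Put $S_I:=S_\sigma$, where $\sigma$ is the binary expansion of $k\bmod 8^j$ with $3j$ digits. Adjacent cells of one generation have disjoint sets, and nested cells have nested sets. For each $p\in\mathbb R$, we can therefore choose $\theta(p)$ that belongs to $S_I$ for every cell $I$ containing $p$.

Each generation has finitely many distinct sets $S_I$. Repeating equations if necessary, write

$$S_I=\{\theta\in\Omega:w(z_{I,l},\theta)=y_{I,l},\ l=1,\dots,n_j\}.$$

Choose disjoint nondegenerate closed intervals $J_{j,1},\dots,J_{j,n_j}$ in $(2j+1,2j+2)$. Let the *box* $R_{I,l}$ be the product of $J_{j,l}$ with the closed middle half of $I$. The boxes are disjoint and locally finite in the $(s,p)$-plane. Choose smooth functions as follows.

- $h(s,p)=z_{I,l}$ and $c(s,p)=y_{I,l}$ on $R_{I,l}$.
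- $\beta(s,p)\ge0$ is positive exactly on the interiors of the boxes.
- $\gamma(s)\ge0$ is supported in $\bigcup_{j\ge1}(2j,2j+1)$ and has integral $8^{-j}$ over the $j$th interval.
- $\chi(s)$ equals $1$ for $s\le1$, equals $0$ for $s\ge2$, and lies strictly between these values otherwise.

The plant is

$$\begin{aligned}
\dot s&=1-\chi(s)(1+s)+ru_2,\\
\dot p&=-\chi(s)p+\gamma(s)u_1,\\
\dot r&=-r+\chi(s)(1-\chi(s))+\beta(s,p)\big(w(h(s,p),\theta)-c(s,p)\big).
\end{aligned}\tag{8}$$

*Proof of (a).* For $u=0$, the half-space $\{s\le1\}$ is invariant, and there $\dot x=-x$. This gives (E). For (G), it remains to reach this half-space from each $(s_0,p_0,r_0)$.

If $r_0\ne0$, apply $u=(0,-s_0/(r_0\tau))$ for time $\tau$. Rescaling time by $\tau$ shows that the endpoint tends to $(0,p_0,r_0)$ as $\tau\to0$. It therefore suffices to make $r$ nonzero. If $r_0=0$ and $1<s_0<2$, this happens immediately.

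Let $r_0=0$ and $s_0\ge2$. Take $u_2=0$, so that $\dot s=1$, and choose $j$ with $2j\ge s_0$. A constant $u_1$ applied while $s\in[2j,2j+1]$ can move $p$ by any amount in $[-8^{-j},8^{-j}]$. The centers of two adjacent cells of generation $j$ are thus reachable, and one of these cells satisfies $\theta\notin S_I$. Steer $p$ to its center. The state then crosses the interiors of all the boxes $R_{I,l}$. In one of them, the last term of (8) is nonzero, so $r$ does not remain zero. This proves (G).

The last assertion of (a) follows from Theorem 2 and Proposition 3 with a one-point parameter set.

*Proof of (b).* Let $\Sigma_0$ be (8) without the term containing $\beta$. Take a measurable, locally bounded input on an interval with right endpoint $T\le\infty$. The response of $\Sigma_0$ from $(s_0,0,0)$ has $s=s_0+t$ and $r=0$, and $p(t)$ has a limit $p_T$ as $t\to T$.

Suppose that $(s(t),p(t))\in R_{I,l}$, with $I$ of generation $j$. Then

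$$|p_T-p(t)|\le\sum_{k>j}8^{-k}<\tfrac14\,8^{-j}.$$

Hence $p_T\in I$ and $\theta(p_T)\in S_I$. For $\theta=\theta(p_T)$, the omitted term therefore vanishes along the whole response. So this response also solves (8) with that parameter.

If $T<\infty$, the agreement persists for a short time under any continuation of the input. Indeed, on a short interval after $T$, either $\beta(s_0+t,\cdot)=0$, or $\gamma(s_0+t)=0$ and $p$ stays at $p_T$.

Now connect the given controller to $\Sigma_0$ and take a maximal solution. It is also a solution for plant $\theta(p_T)$. It is maximal for that plant too, because an initial part of any extension would extend it for $\Sigma_0$. ∎

Theorems 2 and 3 and Proposition 3 give the characterization.

**Corollary 1.** For a Lipschitz model $w$, the following are equivalent.

1. The model is tame.
2. Every plant built on $w$ that satisfies (G) and (L) has a robust synergistic controller.
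3. Every plant built on $w$ that satisfies (G) and (E) has a robust synergistic controller.
4. For every plant built on $w$ that satisfies (G) and (E), some hybrid controller whose flow and jump sets cover the state space makes all maximal solutions complete, with $x\to x^*$, for every $\theta$.

**Remark 2.** The corollary classifies models. A particular plant built on a wild model may still be stabilizable, and Theorem 1 is the criterion for such a plant.

## VII. Plants Without Topological Obstructions

The rectifier and dead-zone models (6) are wild, so Theorem 3 applies to them. We now show that, for these models, a counterexample must contain a plant with no locally Lipschitz global stabilizer. A fixed-point argument takes the place of tameness.

**Theorem 4.** Let $\mathcal X=\mathbb R^n$ and let $\Omega$ be convex. Let the plant be built on (6), with $a_i,b_i,h_i$ locally Lipschitz. Suppose that each plant $\theta$ has a locally Lipschitz feedback $k_\theta:\mathbb R^n\to\mathcal U$ under which all maximal solutions are complete and converge to $\mathcal T_\theta$. Then (G) and (B) hold. Hence a robust synergistic controller exists if and only if (L) holds, and in particular under (E).

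No regularity of $k_\theta$ in $\theta$ is required.

*Proof.* Approximating the closed-loop inputs by piecewise constant ones gives (G). Let $O$ be a bounded open set containing all targets, and suppose that (B) fails. By Proposition 1, there is an unsolvable set $\{x_0\}\times S$ with $S$ compact and convex. Choose one with $\dim S$ least.

*Step 1: a predicted vector field.* Write $t_i(x,u,\theta):=b_i(x,u)w(h_i(x,u),\theta)$. Let $t^0_i(x,u)$ be the point of the interval $t_i(x,u,S)$ closest to zero, and put $f_i^0:=a_i+t_i^0$. The endpoints of this interval are locally Lipschitz in $(x,u)$, and hence so is $f^0$.

Since $\varphi$ is monotone, each set $S'=\{\theta\in S:f(\xi,u,\theta)=y\}$ is convex. Suppose that $S'\ne\emptyset$ and $y\ne f^0(\xi,u)$. For some $i$, the value of $t_i$ on $S'$ differs from $t_i^0$. This value is then nonzero, and $t_i$ is not constant on $S$. Because $\varphi$ takes each nonzero value at most once, $S'$ lies in a hyperplane that does not contain $S$. Thus $\dim S'<\dim S$.

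By minimality, alternative (b) of Lemma 3 cannot occur. We conclude the following for piecewise constant inputs.

> $(*)$ Every solution of $\dot x=f^0(x,u)$ from $x_0$ on a compact interval ends outside $O$ and is the response of some plant in $S$.

Uniform approximation and compactness of $S$ extend $(*)$ to piecewise continuous inputs. Call the endpoints of these solutions *reachable*.

*Step 2: refuting a parameter.* Say that $(x,u)$ *refutes* $\theta$ if $f(x,u,\theta)\ne f^0(x,u)$. For $\hat\theta\in S$, put $v(x):=f^0(x,k_{\hat\theta}(x))$, and let $\Psi^{\hat\theta}$ be the flow of $v/(1+|v|)$. This flow is complete and has the same orbits as $v$.

The forward orbit of each reachable point contains an $x$ such that $(x,k_{\hat\theta}(x))$ refutes $\hat\theta$. Otherwise it would be a closed-loop orbit of plant $\hat\theta$ and would enter $O$, contrary to $(*)$.

Refutation is an open condition. For a compact set $K$ of reachable points, each $\hat\theta$ therefore has a neighborhood $U$ in $S$ and a time $T>0$ with the following property: every segment $\Psi^{\hat\theta}_{[0,T]}(x)$, $x\in K$, refutes every parameter in $U$.

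Start with $K_0:=\{x_0\}$. For $j=0,\dots,\ell$, choose a finite cover $\mathscr U_j$ of $S$ by such neighborhoods for $K=K_j$. Let $K_{j+1}$ be the union of the associated segments. It is again compact and reachable, and it contains $K_j$.

*Step 3: a continuous family of experiments.* There are finite families $\mathscr P_j$ of pairwise disjoint open subsets of $S$, with $\mathscr P_j$ refining $\mathscr U_j$, that together cover $S$. This is a standard covering property [23]. To obtain it, note that the set $Y_j$ of points of $S$ with exactly $j$ rational coordinates has dimension at most zero [22]. It can therefore be partitioned into relatively open parts that refine $\mathscr U_j$. Enlarge each part to the points of $S$ strictly closer to it than to the rest of $Y_j$, within a member of $\mathscr U_j$ containing it. Then take a finite subcover of $S$.

For each member $P$ of these families, choose a continuous $\lambda_P:S\to[0,1]$ with support in $P$, so that $\max_P\lambda_P\equiv1$. Each $P\in\mathscr P_j$ inherits a feedback, a flow and a time $T_P$ from a member of $\mathscr U_j$ containing it.

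For $\theta\in S$, define a path from $x_0$ in stages $j=0,\dots,\ell$. If $\theta\in P\in\mathscr P_j$, stage $j$ follows the flow of $P$ for time $\lambda_P(\theta)T_P$. If there is no such $P$, the stage is skipped. Stage $j$ starts in $K_j$, at a point that depends continuously on $\theta$.

*Step 4: the fixed point.* Let $\Sigma(\theta)$ be the set of parameters in $S$ that are not refuted on any stage of positive duration. It is nonempty by $(*)$ and convex by Step 1.

The graph of $\Sigma$ is closed. Indeed, a stage of positive duration uses the same feedback for all nearby $\theta$, and its segment varies continuously, so refutations persist. Kakutani's theorem states that a map with closed graph from a compact convex set to its nonempty convex subsets has a fixed point. Thus $\theta\in\Sigma(\theta)$ for some $\theta$.

However, $\lambda_P(\theta)=1$ for some $P$, and the corresponding stage refutes $\theta$. This contradiction proves (B). Theorem 1 and Proposition 3 give the remaining assertions. ∎

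**Remark 3.** Step 1 also shows that the values of (6) can be predicted online with at most $\ell$ mistakes, since each mistake lowers the dimension of the consistency set. These models therefore have no infinite Littlestone tree. Any such tree would give sets as in Definition 2, so tameness is strictly stronger than its absence. Learning to predict a plant with boundedly many mistakes does not suffice to stabilize it.

## VIII. Global Obstacle Avoidance Under Unmatched Uncertainty

Let the free space be any connected open set $\mathcal Z\subset\mathbb R^d$ containing the origin. Consider a vehicle

$$\dot z=v+d_1(z,\theta),\qquad\dot v=d_2(z,v,\theta)+B(z,v,\theta)u,\tag{9}$$

with $z\in\mathcal Z$ and $v,u\in\mathbb R^d$.

**Corollary 2.** Suppose that $d_1$, $d_2$ and $B$ are $C^1$ and are real-analytic in $\theta$ on a fixed open set containing $\Omega$. Suppose also that, for $\theta\in\Omega$, the matrix $B$ is invertible, $d_1(0,\theta)=0$, and $d_2(0,0,\theta)=0$. Then (9) has a robust synergistic controller with target $(z,v)=(0,0)$. Along every closed-loop solution, $z$ remains in a compact subset of $\mathcal Z$.

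*Proof.* The graph of a smooth proper function on $\mathcal Z$ embeds $\mathcal Z\times\mathbb R^d$ as a submanifold that is closed in Euclidean space. The embedded vector field is analytic in $\theta$, so it is built on a tame model.

From any initial state, choose a smooth path in $\mathcal Z$ with the required $z(0)$ and $\dot z(0)$ that ends at rest at the origin. The choices $v=\dot z-d_1$ and $u=B^{-1}(\dot v-d_2)$ realize this path. Approximating $u$ gives (G).

The linearization is controllable because $B$ is invertible, so (E) holds. Proposition 3 and Theorem 2 give the controller. Its solutions stay in compact sublevel sets of $V_\theta$, which proves the last assertion. ∎

The obstacles may have any number and shape, the term $d_1$ is unmatched, and the control directions are unknown. Disturbances that change the equilibrium input, such as the constant disturbance in [1], fall outside (E). For them, (L) has to be checked directly.

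## IX. Conclusion

For measured states and compact parameter sets, the existence of robust synergistic hybrid feedback is decided by global steerability, local solvability, and return to a bounded set. Among Lipschitz models, the last requirement is automatic for all steerable plants exactly when the model is tame. For every other Lipschitz model, some plant defeats all hybrid controllers, so the limitation does not come from the synergistic structure. For rectifiers and dead zones on convex parameter sets, the failure disappears when each plant has a locally Lipschitz global stabilizer.

We leave open the exact class of models for which such stabilizers suffice, bounds on the size of the controller, and the case of output feedback.

## References

[1] P. Casau, R. G. Sanfelice, and C. Silvestre, "Robust synergistic hybrid feedback (extended version)," arXiv:2301.00158.

[2] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," arXiv:2009.03815.

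[3] M. Wang and A. Tayebi, "Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3)," arXiv:2012.12470.

[4] M. Abdelgalil and J. I. Poveda, "Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions," arXiv:2408.04882.

[5] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] C. Prieur, R. Goebel, and A. R. Teel, "Hybrid feedback control and robust stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[7] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Information and Control*, vol. 51, 1981.

[8] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833.

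[9] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055.

[10] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[11] J. P. Hespanha, D. Liberzon, and A. S. Morse, "Overcoming the limitations of adaptive control by means of logic-based switching," *Systems & Control Letters*, vol. 49, 2003.

[12] A. M. Annaswamy and A. L. Fradkov, "A historical perspective of adaptive control and learning," arXiv:2108.11336.

[13] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[14] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028.

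[16] D. Angluin, "Queries and concept learning," *Machine Learning*, vol. 2, 1988.

[17] H. Chase and J. Freitag, "Bounds in query learning," arXiv:1904.10122.

[18] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in *Proc. ACM STOC*, 2021.

[19] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[20] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[21] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Inventiones Mathematicae*, vol. 4, 1967.

[22] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[23] W. E. Haver, "A covering property for metric spaces," in *Topology Conference*, Lecture Notes in Mathematics, vol. 375. Springer, 1974.
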